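# PSEUDO-INFLUENCE AMORTIZES ONLY TO FIRST ORDER: WORST-CASE QUERY BOUNDS FOR GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pseudo-Influence values a candidate example by how far it moves the result of $T$ gradient-descent steps on $N$ labeled examples. Retraining scores $n$ candidates exactly with $(n+1)T$ passes over the labeled set. We determine what fewer passes can achieve in the worst case. Training is full-batch, the step size, smoothness and gradient bounds equal one, and each query returns gradients and Hessian–vector products. Suppose the Hessian is $L$-Lipschitz with $L\ge1$, the linearized run amplifies perturbations by at most $K$, and $N\ge 8LK^2T^2$. For absolute constants $c,C$, all $C\le K\le e^{cT}$ and every budget $2T\le Q\le cnT$, the minimax error is

$$\Theta\left(\frac{KT}{N}\sqrt{\frac TQ}+\frac{LK^3T^3}{N^2}\right).$$

Sketched first-order unrolling attains this rate. The second term is a floor: **going below it costs a constant fraction of retraining once per candidate.** The floor persists for convex losses, with $K=1$, when $L\ge\sqrt T$ and $T$ is large.

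## 1 INTRODUCTION

Annotating agent trajectories is expensive, so an active learner must decide which tasks deserve a label. Anonymous (2026) ranks tasks by **Pseudo-Influence**, the parameter displacement caused by adding a pseudo-labeled trajectory to the training set. Their estimator reuses one training run for the whole pool. Its guarantee contains a training-path error of order $1/N$, which additional checkpoints do not reduce.

More accurate methods are available. Unrolling differentiates through training (Hara et al., 2019; Ilyas & Engstrom, 2025), and sketching shares this work among many queries (Wang et al., 2024; Chen et al., 2026). Under a decay assumption on Taylor coefficients of all orders, Gunn (2026) obtains arbitrarily small error with a number of runs essentially independent of the number of examples. One might hope for the same under ordinary smoothness assumptions. **We show that, in the worst case, this sharing stops at first order.**

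All results concern the normalized full-batch setting and query model of Sec. 3.1. We make three contributions:

- **An error floor.** For $T\ge30$, $L\ge1$, $1\le K\le e^{cT}$ and $N\ge KT$, every estimator with at most $cnT$ queries has error $\Omega(\min\{KT/N,\,LK^3T^3/N^2\})$. The hard losses can be convex when $K=1$, $L\ge\sqrt T$ and $N\ge T^{3/2}$.
- **The minimax error.** For $K\ge C$ in this range and $N\ge8LK^2T^2$, we match upper and lower bounds at every budget from $2T$ to $cnT$.
- **A limit on selection.** Under the assumptions of the floor, there are pools on which $Q$ queries select $q$ tasks with at most an $O((q+Q/T)/n)$ fraction of the best expected total score.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 WHY AMORTIZATION FAILS BEYOND FIRST ORDER

The first-order displacement is linear in the candidate's gradients, so a few backward passes serve all candidates. Two mechanisms prevent this at second order. We describe them informally here and construct them in Sec. 4.

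**(1) Forces away from the base path.** A candidate moves the parameters by about $r=KT/N$. A Lipschitz Hessian allows a force of size $Lr^2$ in a region at distance $r$ from the base path. We call such a region a *detector*. A force acting for order $T$ steps and then amplified by $K$ changes the score by $LK^3T^3/N^2$. In high dimension, every candidate can have its own detector.

**(2) Addresses spread over time.** To find its detector, one must know roughly where a candidate goes. We assemble this address from order $T$ pieces, each produced by a different hidden rotation. One query reveals only a constant number of directions of one rotation.

A detector that fires also leaks its center. An estimator could try to peel the centers, one at a time, out of a single mixture of addresses. We add noise to the centers and prove that no adaptive strategy finds more than $O(Q/T)$ detectors in expectation.

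## 3 MAIN RESULTS

Sec. 3.1 defines the problem. Sec. 3.2 gives the estimator and the lower bounds, and Sec. 3.3 treats selection. Throughout, $c,C>0$ denote absolute constants that may change between occurrences.

### 3.1 DEFINITION OF THE ESTIMATION PROBLEM

Let $F$ be the mean of $N$ labeled losses, and let $\ell_1,\dots,\ell_n$ be the candidate losses. Put $M=N+1$ and $F_i=(NF+\ell_i)/M$. From a common initialization, run

$$\theta^{t+1}=\theta^t-\nabla F(\theta^t),\qquad \theta_i^{t+1}=\theta_i^t-\nabla F_i(\theta_i^t).$$

Write $\Delta_i^t=\theta_i^t-\theta^t$. For a known orthogonal projection $\Pi$, the pseudo-influence of candidate $i$ is $\mathcal I_i=\|\Pi\Delta_i^T\|$. Define

$$J_t=\mathrm{Id}-\nabla^2F(\theta^t),\qquad \Phi_{t,s}=J_{t-1}\cdots J_s,\qquad \Phi_{t,t}=\mathrm{Id}.$$

**Definition 3.1** (Instance class)**.** For $K\ge1$ and $1\le L\le\infty$, the class $\mathcal C(K,L)$ consists of instances, in any dimension, such that:

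1. every loss is $C^2$, has a 1-Lipschitz gradient, and has gradient norm at most 1 at each $\theta^t$;
2. $\nabla^2F$ is $L$-Lipschitz in operator norm;
3. $\|\Phi_{t,s}\|\le K$ for all $0\le s\le t\le T$.

Condition 1 implies the smoothness and gradient hypotheses of Anonymous (2026). Training with smoothness $\beta$, gradient bound $G$ and step size $1/\beta$ reduces to it by rescaling. Taking $L=\infty$ drops condition 2. Condition 3 always holds with $K=2^T$, and it holds with $K=1$ for convex losses.

The estimator knows the initialization and all candidate losses. A **query** $(\theta,\theta')$ returns, for every labeled loss, its value and gradient at $\theta$ and the product of its Hessian at $\theta$ with $\theta'$. Queries may be adaptive, randomized and anywhere in parameter space. With at most $Q$ queries, the minimax error is

$$\mathcal R(Q)=\inf_{\widehat{\mathcal I}}\ \sup_{\mathcal C(K,L)}\ \frac1n\sum_{i=1}^n\mathbb E\,|\widehat{\mathcal I}_i-\mathcal I_i|.$$

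Retraining gives $\mathcal R((n+1)T)=0$. We abbreviate

$$r=\frac{KT}{M},\qquad E=\min\left\{\frac{KT}{M},\ \frac{LK^3T^3}{M^2}\right\}.$$

### 3.2 OPTIMAL APPROXIMATION

Let $h_i^t=(\nabla\ell_i(\theta^t)-\nabla F(\theta^t))/M$. Algorithm 1 combines checkpoint sampling with sketched unrolling.

> **Algorithm 1** Sketched unrolling with $k$ rows and $m$ checkpoints.
>
> 1. Train on $F$, saving $\theta^t$ and $\nabla F(\theta^t)$.
> 2. Draw a matrix $S$ with $k$ rows and independent $\mathcal N(0,1/k)$ entries.
> 3. Set $A_T=S\Pi$, and compute $A_t=A_{t+1}J_t$ backward in time.
> 4. Draw $t_1,\dots,t_m$ independently and uniformly from $\{0,\dots,T-1\}$.
> 5. Return $\widehat{\mathcal I}_i=\big\|\frac Tm\sum_{j}A_{t_j+1}h_i^{t_j}\big\|$ for each candidate.

**Proposition 1** (Upper bound). On $\mathcal C(K,L)$ with $M\ge8LK^2T^2$, Algorithm 1 uses at most $(k+1)T$ queries and satisfies

$$\mathbb E|\widehat{\mathcal I}_i-\mathcal I_i|\le \underbrace{2r\sqrt{2/k}}_{\text{sketch}}+\underbrace{2r/\sqrt m}_{\text{checkpoints}}+\underbrace{16LK^3T^3/M^2}_{\text{linearization}}.\tag{1}$$

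If $\Pi$ has rank one, $2T$ queries achieve the last term alone.

#### 3.2.1 Lower bounds

The next theorem is our main result.

**Theorem 3.2** (Error floor)**.** *Let $T\ge30$, $1\le K\le e^{cT}$, $1\le L\le\infty$ and $N\ge KT$. Then*

$$\mathcal R(Q)\ge cE\qquad\text{for all }Q\le cnT.$$

*The hard instances have dimension $O(T(n+\log T))$, and $\Pi$ can be either the identity or a rank-one projection. If $K=1$, $L\ge\sqrt T$ and $N\ge T^{3/2}$, all losses can be taken convex.*

**Theorem 3.3** (Minimax error)**.** *Let $T\ge C$, $C\le K\le e^{cT}$, $1\le L<\infty$ and $N\ge8LK^2T^2$. For $2T\le Q\le cnT$,*

$$\mathcal R(Q)=\Theta\left(\frac{KT}{N}\sqrt{\frac TQ}+\frac{LK^3T^3}{N^2}\right).$$

**Corollary 3.4** (Convex losses)**.** *Let $T\ge30$, $\sqrt T\le L\le\infty$ and $N\ge T^{3/2}$. Restrict $\mathcal C(1,L)$ to convex losses and rank-one $\Pi$. For $2T\le Q\le cnT$, the minimax error is $\Theta(\min\{T/N,\ LT^3/N^2\})$.*

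The case $L=\infty$ limits improvements under the original smoothness assumption. Convex scores never exceed $2T/M$. Thus, in this regime, no estimator with $cnT$ queries improves on the constant answer zero by more than a constant factor.

#### 3.2.2 Complexity

In the regime of Theorem 3.3, put $\epsilon=LK^2T^2/N$. Error $O(\epsilon KT/N)$ requires only $O(\epsilon^{-2})$ backward runs for the entire pool and $O(\epsilon^{-2})$ gradients of each candidate loss. Reducing this error by a sufficiently large constant factor requires $\Omega(T)$ labeled-set queries *per candidate*.

### 3.3 ACTIVE LEARNING WITH A QUERY BUDGET

An acquisition round needs only a good batch, which could be easier to find than accurate scores. In the worst case it is not.

**Theorem 3.5** (Selection)**.** *Under the hypotheses of Theorem 3.2, let $1\le q\le n$. There is a distribution on $\mathcal C(K,L)$, with rank-one $\Pi$, whose scores lie in $\{0,g\}$ for some $g\ge cE$. Every rule that makes $Q$ queries and selects a set $\mathcal X$ of $q$ tasks satisfies*

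$$\mathbb E\sum_{i\in\mathcal X}\mathcal I_i\ \le\ \frac{2(q+CQ/T)}{n}\ \mathbb E\max_{|\mathcal X'|=q}\sum_{i\in\mathcal X'}\mathcal I_i .$$

*The losses can be convex under the additional conditions in Theorem 3.2.*

Uniform selection achieves at least the fraction $q/n$. On these pools, a budget of $O(qT)$ queries therefore gains at most a constant factor over uniform selection.

## 4 HARD INSTANCES

### 4.1 SETUP

**Constants and coordinates.** Fix a small absolute constant $\kappa\le1/4$, and then a sufficiently small $\kappa'\le1/4$. Put

$$\tau=\lfloor T/5\rfloor,\quad \mu=\frac1{4T},\quad\lambda=1-\mu,\quad a=K^{1/\tau}-1,\quad A=\kappa'\min\{Lr^2,1/M\}.$$

Then $\tau\ge T/6$ and $\lambda^T\ge3/4$. Taking $c$ small ensures $a\le\kappa$. Set $\rho=1$ in general and $\rho=T^{-1/2}$ in the convex case. In both cases $r\le\rho\le1$ and $L\ge1/\rho$.

Let $d=\lceil C(n+\log T)\rceil$ and $D=d\tau$. The parameter is $\theta=(s,x)$, initialized at zero, where

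$$x=(y_0,Y,u),\qquad Y=(y_1,\dots,y_\tau),\qquad y_j\in\mathbb R^d,\quad s,u\in\mathbb R .$$

**Hidden variables.** Independently draw Haar orthogonal $d\times d$ matrices $U_1,\dots,U_\tau$, vectors $w_i\sim\mathcal N(0,\mathrm{Id}_D/D)$, and bits $\xi_i\sim\mathrm{Bernoulli}(p)$. Define the addresses and centers

$$v_i=\tau^{-1/2}(U_1e_i,\dots,U_\tau e_i),\qquad c_i=v_i+w_i .$$

The addresses are orthonormal. Write $c_{i,j}$ for block $j$ of $c_i$. The hard distribution is conditioned on the event

$$\mathcal G=\Big\{\big\|[c_{1,j},\dots,c_{n,j}]\big\|\le3/\sqrt\tau\ \ \forall j,\qquad|\langle w_l,v_i\rangle|\le1/8\ \ \forall i,l\Big\}.$$

This event is independent of the bits.

**Smooth profiles.** Fix $C^\infty$ functions with the following properties.

- $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$. Put $\zeta(z)=z\chi(|z|)$.
- $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[3/4,\infty)$.
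- $b=b_0^2$, where $b_0=1$ near zero and $b_0$ is supported in $(-1/8,1/8)$.
- $\varphi=0$ on $[0,1]$, $0\le\varphi''\le1$, and $\varphi''=1$ on $[3/2,\infty)$.

### 4.2 THE LOSSES

The coordinate $s$ serves as a clock. Set $s_0=0$ and $s_{t+1}=\lambda s_t+1/2$. For $t<T$ the increments lie in $[3/8,1/2]$, so the functions $b(\cdot-s_t)$ have disjoint supports. All labeled losses equal $F$, where

$$
\begin{aligned}
B(s,x)&=\tfrac\mu2(s^2+\|x\|^2)-\tfrac s2+\sqrt\kappa\,\rho^2\varphi(\|x\|/\rho),\\
F(s,x)&=B(s,x)+\tfrac MN\sum_{t<T}b(s-s_t)f_t(x),\\
\ell_i(s,x)&=B(s,x)-\tfrac12\langle e_i,y_0\rangle-\tfrac\iota2u .
\end{aligned}\tag{2}
$$

We take $\iota=0$ when $\Pi$ projects onto $u$, and $\iota=1$ when $\Pi=\mathrm{Id}$. The candidate losses contain no hidden information.

The first $5\tau$ steps form five phases of length $\tau$. Any remaining steps have $f_t=0$.

| Phase | Role | $f_t(x)$ |
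|---|---|---|
| 1 | accumulate | $0$ |
| 2 | amplify $y_0$ | $-\frac a2\Vert y_0\Vert^2\,\chi(\Vert x\Vert/\rho)$ |
| 3, step $j$ | write block $j$ | $\frac\kappa2\Vert y_j-\nu_jU_jy_0\Vert^2\,\chi(\Vert x\Vert/\rho)$ |
| 4 | detect | $-Ar\,\zeta(u/r)\,\Psi(Y/\gamma_t)$ |
| 5 | amplify $u$ | $-\frac a2u^2\,\chi(\Vert x\Vert/\rho)$ |

Step $j\in\{1,\dots,\tau\}$ of phase 3 is time $t=2\tau+j-1$. The remaining quantities are

$$\Psi(Z)=\chi(\|Z\|)\sum_i\xi_i\psi(\langle c_i,Z\rangle),\qquad\gamma_t=\frac{\kappa\lambda^{t-2\tau}r}{24},\qquad\nu_j=\frac{\lambda^jr}{24\sqrt\tau\,\alpha_{2\tau+j-1}} .$$

Here $\alpha_0=0$ and $\alpha_{t+1}=\lambda_t\alpha_t+1/(2M)$. The factor $\lambda_t$ equals $\lambda+a$ in phase 2, $\lambda-\kappa\nu_j^2$ at step $j$ of phase 3, and $\lambda$ otherwise. These scalars are deterministic.

**Lemma 4.1** (Scores). On $\mathcal G$, there are deterministic numbers $I^{(0)},I^{(1)}$ such that $\mathcal I_i=I^{(\xi_i)}$ and $I^{(1)}-I^{(0)}\ge cE$. When $\Pi$ projects onto $u$, we have $I^{(0)}=0$.

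**Lemma 4.2** (Regularity). On $\mathcal G$, the instance belongs to $\mathcal C(K,L)$. In the convex case, all its losses are convex.

### 4.3 WHAT QUERIES REVEAL

A query has its $s$-coordinate in the support of at most one $b(\cdot-s_t)$. We strengthen the oracle at such queries.

- **Step $j$ of phase 3.** Reveal $U_jy_0$, $U_jy_0'$, $U_j^\top y_j$ and $U_j^\top y_j'$, where primes denote blocks of $\theta'$. Let $X_j$ be the span of all vectors $y_0,y_0',U_j^\top y_j,U_j^\top y_j'$ from such queries so far. The revealed information is the restriction of $U_j$ to $X_j$. Once $\dim X_j>n$, reveal all of $U_j$ and set $X_j=\mathbb R^d$.
- **Phase 4.** Let $Z=Y/\gamma_t$. If $\|Z\|\le3$, *open* every index $i$ with $\langle c_i,Z\rangle\ge1/2$ by revealing $(i,c_i,\xi_i)$.

These answers determine the original answers. Let $O$ be the set of indices ever opened.

**Lemma 4.3** (No amortization). Every algorithm making at most $Q$ queries satisfies $\mathbb E[\,|O|\mid\mathcal G\,]\le CQ/T$.

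## 5 CONCLUSION

In the regime of Theorem 3.3, sketched first-order unrolling is minimax optimal, up to constants, until the budget reaches a constant fraction of retraining every candidate. Better amortized guarantees in this query model require assumptions beyond bounded third derivatives and a stable base run.

## LIMITATIONS

The hard losses are synthetic, and the constants are large. The results do not predict accuracy on language models. We treat step size $1/\beta$ and exclude oracles that return an entire Hessian matrix. Our lower bounds count queries, so they do not imply $\Omega(nTN)$ single-example gradient evaluations. The minimax error for convex losses with $L<\sqrt T$ remains open.

## A DETAILED RELATED WORKS

### A.1 INFLUENCE ESTIMATION

Influence functions linearize a minimizer (Koh & Liang, 2017). Giordano et al. (2019) and Rubinstein & Hopkins (2025) analyze their accuracy. TracIn (Pruthi et al., 2020) and Pseudo-Influence accumulate gradients at checkpoints. Unrolling also propagates these gradients through later updates (Hara et al., 2019; Ilyas & Engstrom, 2025), and Deng et al. (2026) study its sources of error. Algorithm 1 combines these ideas with the sketching used by Wang et al. (2024) and Chen et al. (2026). We do not claim its ingredients as new.

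### A.2 QUERY LOWER BOUNDS

The closest results are those of Gunn (2026) and Liaw et al. (2026). Both assume rapid decay of the Frobenius norms of the Taylor coefficients of the output as a function of the weights. Liaw et al. prove that estimating all leave-one-out values to error $O(\varepsilon)$ then takes $\Theta(\min\{n,\sqrt{\log(1/\varepsilon)}/\varepsilon\})$ evaluations. Their lower bound builds on the diagonal-estimation bound of Amsel et al. (2026). Appendix B.5 is a multi-step analogue of those matrix-query arguments.

Hidden rotations and smooth cutoffs are standard in oracle complexity (Nemirovski & Yudin, 1983; Carmon et al., 2020). Simchowitz et al. (2018) track the overlap between queries and a planted direction.

**Comparison with this work.** The error analyses above concern particular estimators. The bound of Liaw et al. concerns an oracle for the complete computation. We allow any estimator to query individual training steps, and we prove that the costs in $n$ and $T$ multiply just below the linearization error. We know of no earlier lower bound of this kind.

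## B PROOFS

We use three standard facts.

**(F1)** A standard Gaussian $d\times n$ matrix has norm greater than $\sqrt d+\sqrt n+z$ with probability at most $2e^{-z^2/2}$ (Vershynin, 2010, Corollary 5.35).

**(F2)** If $\omega$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbb Ee^{\langle v,\omega\rangle}\le e^{\|v\|^2/(2k)}$. This follows by comparing even moments with Gaussian moments.

**(F3)** Suppose independent Haar matrices are observed through adaptive products with them and their transposes. Given the answers, they remain independent and uniform among the orthogonal matrices consistent with those answers. This follows by induction on the queries. In particular, the conditional law of $U_j$ is invariant under $U_j\mapsto U_jR$ whenever the orthogonal matrix $R$ fixes $X_j$ pointwise.

### B.1 PROOF OF PROPOSITION 1

Subtracting the updates gives

$$\Delta_i^{t+1}=J_t\Delta_i^t-h_i^t-R_i^t,\qquad\|h_i^t\|\le\frac2M,\qquad\|R_i^t\|\le\frac L2\|\Delta_i^t\|^2+\frac2M\|\Delta_i^t\|.$$

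Suppose $\|\Delta_i^s\|\le4r$ for all $s<t$. Then $\|R_i^s\|\le16Lr^2\le2/M$, and hence $\|\Delta_i^t\|\le KT\cdot4/M=4r$. By induction these bounds hold throughout. For $\bar\Delta_i=-\sum_t\Phi_{T,t+1}h_i^t$, we obtain

$$\|\Delta_i^T-\bar\Delta_i\|\le16KTLr^2=16LK^3T^3/M^2 .$$

The vector $V=\frac Tm\sum_j\Pi\Phi_{T,t_j+1}h_i^{t_j}$ averages $m$ independent vectors with mean $-\Pi\bar\Delta_i$ and norm at most $2r$. Thus $\mathbb E\|V+\Pi\bar\Delta_i\|\le2r/\sqrt m$. Given $V\ne0$, the variable $k\|SV\|^2/\|V\|^2$ has law $\chi_k^2$, so

$$\mathbb E\big|\|SV\|-\|V\|\big|\le2r\,\mathbb E|\chi_k^2/k-1|\le2r\sqrt{2/k}.$$

Since $\widehat{\mathcal I}_i=\|SV\|$, this proves (1). Training uses $T$ queries, and each row of the backward recursion uses at most $T$.

If $\Pi=vv^\top$, take $S=v^\top$ and sum over all checkpoints. This computes $\|\Pi\bar\Delta_i\|$ exactly. □

### B.2 PROOFS OF LEMMAS 4.1 AND 4.2

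*Proof of Lemma 4.1.* Since $b$ is constant near zero, every run has clock $s^t=s_t$. The base run has $x^t=0$. While $\|x^t\|\le\rho$, the run with candidate $i$ obeys

$$x^{t+1}=\lambda x^t-\nabla f_t(x^t)+\frac1{2M}(e_i,0,\iota).\tag{3}$$

First solve (3) with the cutoffs $\chi(\|x\|/\rho)$ removed and with $f_t$ replaced by $-A\xi_iu$ in phase 4. We will check that these changes do not affect the solution.

We have $y_0^t=\alpha_te_i$. During phase 3, induction gives $\nu_j\le\tau^{-1/2}$ and

$$\alpha_t\ge\frac{\tau}{2M}\,\lambda^TK\Big(1-\frac{\kappa}{\lambda\tau}\Big)^\tau\ge\frac{K\tau}{4M}\ge\frac r{24}.$$

Here we used $\lambda+a\ge\lambda(1+a)$ and $\kappa/\lambda\le1/3$.

Block $y_j$ is zero until step $j$ of phase 3. It then becomes $\kappa\nu_j\alpha_{2\tau+j-1}U_je_i$ and subsequently decays by $\lambda$ at each step. Therefore

$$Y^t=\gamma_tv_i\qquad(t\ge3\tau).$$

The linear maps acting on $(y_0,Y)$ have norm at most $1+a$ in phase 2 and at most 1 otherwise. Hence $\|(y_0^t,Y^t)\|\le r/2$. Similarly, $0\le u^t\le KT(1/(2M)+A)\le3r/4$. Thus $\|x^t\|\le r\le\rho$, and removing the cutoffs was valid.

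On $\mathcal G$, we have $\langle c_i,v_i\rangle\ge7/8$ and $\langle c_l,v_i\rangle\le1/8$ for $l\ne i$. So $\Psi$ equals $\xi_i$ in a neighborhood of $v_i$. This justifies the replacement in phase 4.

The scalar recursion for $u$ gives $u^T=\iota u_*+g\xi_i$, with deterministic coefficients

$$u_*\ge\frac34\cdot\frac{K\tau}{2M}\ge\frac r{16},\qquad g\ge\frac34K\tau A\ge\frac{\kappa'E}8 .$$

For projection onto $u$, the score is $g\xi_i$. For $\Pi=\mathrm{Id}$, its square is $\alpha_T^2+\gamma_T^2+(u_*+g\xi_i)^2$. Both possible scores are at most $r$, so their difference is at least $2u_*g/(2r)\ge g/16$. □

*Proof of Lemma 4.2.*

**Smoothness.** In phases 2, 3 and 5, the derivatives of $b(s-s_t)f_t(x)$ of order $k\le3$ have norm at most $C\kappa\rho^{2-k}$. The $\varphi$-term in $B$ has derivatives of order $k=2,3$ bounded by $C\sqrt\kappa\rho^{2-k}$.

On $\mathcal G$, the matrix $[c_1,\dots,c_n]$ has norm at most 3. For $\|Z\|\le3$, at most $81/(1/2)^2=324$ indices satisfy $\langle c_i,Z\rangle\ge1/2$. Hence $\Psi$ and its first three derivatives are bounded by an absolute constant.

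In phase 4, $\gamma_t\ge\kappa r/32$. The derivatives of order $k\le3$ of the corresponding term of $F$ are therefore at most $C_\kappa Ar^{1-k}$. For small $\kappa'$, its Hessian has norm at most $\mu$, and its third derivative has norm at most $L/2$.

The clock supports are disjoint and $L\ge1/\rho$. Thus the smoothness requirements hold for small $\kappa$. Along the base path, $\|\nabla F\|\le1/2$ and $\|\nabla\ell_i\|\le\sqrt3/2$.

**Amplification.** The detectors vanish near $x=0$. Each $J_t$ is block diagonal with respect to $s$, $(y_0,Y)$ and $u$. Every block has norm at most 1, except the second block in phase 2 and the third block in phase 5. Those have norm

$$\lambda+aM/N\le1+a,$$

because $N\ge T$ and $a\le1/4$. Thus $\|\Phi_{t,s}\|\le(1+a)^\tau=K$.

**Convexity.** Now $a=0$ and $\rho^2=4\mu$. The function $B$ is $\mu$-strongly convex. This proves convexity of each $\ell_i$ and absorbs the phase-4 terms of $F$. It remains to consider phase 3, along a direction $(\sigma,h)$.

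Where $\|x\|\le2\rho$, the function $f_t$ is a nonnegative quadratic form; call it $f$. It satisfies $f(x)\le4\kappa\rho^2$ and $|\langle\nabla f(x),h\rangle|\le2\sqrt{f(x)f(h)}$. Using $b=b_0^2$, the second derivative of $bf$ is

$$b''f(x)\sigma^2+2b'\sigma\langle\nabla f(x),h\rangle+2bf(h)\ \ge\ -\big(|b''|+8(b_0')^2\big)f(x)\sigma^2\ \ge\ -C\kappa\rho^2\sigma^2 .$$

Where $\|x\|\ge2\rho$, the second derivative of $bf_t$ is at least $-C\kappa(\rho^2\sigma^2+\|h\|^2)$. In this region the $\varphi$-term contributes at least $\sqrt\kappa\|h\|^2/4$, since $\varphi''(z)=1$ and $\varphi'(z)/z\ge1/4$ for $z\ge2$.

In both regions, $B$ absorbs the negative terms for small $\kappa$, including the factor $M/N\le2$. □

### B.3 PROOF OF LEMMA 4.3

Fix the algorithm's random seed, and work first without conditioning on $\mathcal G$. By (F1) and Gaussian tail bounds,

$$\Pr(\mathcal G^c)\le2\tau e^{-d/8}+2n^2e^{-D/128}\le1/2 .$$

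Let $P_X$ denote projection onto $X$. At any point in the interaction, define

$$\pi_{ij}=\|P_{X_j}e_i\|^2,\qquad\pi_i=\frac1\tau\sum_j\pi_{ij}.$$

These quantities never decrease. If block $j$ receives $Q_j$ queries, then $\sum_i\pi_{ij}\le\min\{n,\dim X_j\}\le4Q_j$. This remains true after $U_j$ is revealed in full. Hence

$$\sum_i\pi_i\le4Q/\tau.\tag{4}$$

Set $\delta=1/30000$. Call the first opening of $i$ *premature* if $\pi_i\le\delta^2$ at that time. We claim that, for each $i$ and each $k\le Q$,

$$\Pr(\mathcal G\text{ and query }k\text{ opens }i\text{ prematurely})\le2e^{-D/5000}.\tag{5}$$

**Step 1: condition on all other detectors.** Run the algorithm against a modified oracle that never opens $i$. This run agrees with the true run until $i$ is first opened.

Condition on all bits, all centers $c_l$ with $l\ne i$, and the first $k-1$ modified answers. This fixes the subspaces $X_j$ and the next query. We may assume that this query lies in phase 4, that its normalized point $Z=(Z_1,\dots,Z_\tau)$ has norm at most 3, and that $\pi_i\le\delta^2$. We may also assume that each matrix $[c_{l,j}]_{l\ne i}$ has norm at most $3/\sqrt\tau$, since otherwise $\mathcal G$ fails.

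Given only the bits and the other centers, $U=(U_j)_j$ has density proportional to $e^{\Lambda(U)}$ with respect to Haar measure, where

$$\Lambda(U)=D\sum_{l\ne i}\langle c_l,v_l(U)\rangle .$$

This is the Gaussian likelihood, using $\|v_l\|=1$. Once the bits and other centers are fixed, the modified answers depend on $U$ only through adaptive matrix products. So the conditional law has density proportional to $e^\Lambda$ with respect to the uniform law $\mathsf m$ in (F3). The noise $w_i$ remains independent of these variables.

**Step 2: rotate the unobserved part of the address.** Let $z_j=e_i-P_{X_j}e_i$. If $z_j=0$, put $R_j=\mathrm{Id}$. Otherwise, let $\hat z_j=z_j/\|z_j\|$ and

$$\mathcal S_j=\operatorname{span}(z_j)\oplus\big(X_j+\operatorname{span}(e_1,\dots,e_n)\big)^\perp .$$

This subspace is orthogonal to $X_j$ and has dimension at least $d-2n\ge d/2$. Let $R_j$ be an independent Haar orthogonal map on $\mathcal S_j$, extended by the identity. The map $U\mapsto UR=(U_jR_j)_j$ preserves $\mathsf m$.

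For $z_j\ne0$ and $l\le n$,

$$(R_j-\mathrm{Id})e_l=\langle e_l,\hat z_j\rangle(R_j\hat z_j-\hat z_j),\qquad\sum_{l\ne i}\langle e_l,\hat z_j\rangle^2\le1-\|z_j\|^2=\pi_{ij}.$$

Consequently, for every $U$ and $R$,

$$|\Lambda(UR)-\Lambda(U)|\le\frac{2D}{\sqrt\tau}\sum_{j:z_j\ne0}\Big\|\sum_{l\ne i}\langle e_l,\hat z_j\rangle c_{l,j}\Big\|\le\frac{6D}\tau\sum_j\sqrt{\pi_{ij}}\le6\delta D.\tag{6}$$

**Step 3: bound the overlap.** Put $\Omega(U)=\tau^{-1/2}\sum_j\langle Z_j,U_jz_j\rangle$. For fixed $U$, (F2) shows that $\Omega(UR)$ is sub-Gaussian with variance proxy $2\|Z\|^2/D\le18/D$. Hence

$$\Pr_R\big(\Omega(UR)\ge1/8\big)\le e^{-D/2304}.$$

By invariance of $\mathsf m$ and (6),

$$\int\mathbf 1\{\Omega(U)\ge\tfrac18\}e^{\Lambda(U)}d\mathsf m=\mathbb E_R\int\mathbf 1\{\Omega(UR)\ge\tfrac18\}e^{\Lambda(UR)}d\mathsf m\le e^{6\delta D-D/2304}\int e^{\Lambda}d\mathsf m .$$

The conditional probability that $\Omega(U)\ge1/8$ is therefore at most $e^{-D/5000}$.

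Also, $\Pr(\langle Z,w_i\rangle\ge1/4)\le e^{-D/288}$. Cauchy–Schwarz gives $|\langle Z,v_i\rangle-\Omega(U)|\le3\sqrt{\pi_i}\le3\delta$. Outside the two exceptional events,

$$\langle Z,c_i\rangle<3\delta+1/8+1/4<1/2 .$$

This proves (5).

**Step 4: count.** If no opening is premature, (4) gives $|O|\le4Q/(\tau\delta^2)$. A union bound in (5) now yields

$$\mathbb E[\,|O|\mid\mathcal G\,]\le\frac{4Q}{\tau\delta^2}+4n^2Qe^{-D/5000}\le\frac{CQ}T,$$

by the choice of $d$. □

### B.4 PROOFS OF THEOREMS 3.2 AND 3.5

Condition on $\mathcal G$, so that the bits remain independent. Fix all randomness except $\xi_i$. The two runs corresponding to $\xi_i=0,1$ coincide until $i$ is opened. Thus the event $\{i\in O\}$ does not depend on $\xi_i$, and neither does the output when $i\notin O$.

For Theorem 3.2, take $p=1/2$. Lemmas 4.1 and 4.3 give

$$\frac1n\sum_i\mathbb E|\widehat{\mathcal I}_i-\mathcal I_i|\ge\frac{I^{(1)}-I^{(0)}}2\Big(1-\frac{\mathbb E|O|}n\Big)\ge cE\Big(1-\frac{CQ}{nT}\Big).$$

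Lemma 4.2 places the instances in the required class. This proves the theorem. □

For Theorem 3.5, take $p=q/n$ and project onto $u$. The event $\{i\in\mathcal X\cup O\}$ is independent of $\xi_i$. Therefore

$$\mathbb E\sum_{i\in\mathcal X}\mathcal I_i\le gp\,\mathbb E|\mathcal X\cup O|\le gp\,(q+CQ/T).$$

The total $\Xi=\sum_i\xi_i$ has mean $q$ and variance at most $q$. The best batch thus has expected score

$$g\,\mathbb E\min\{\Xi,q\}=g\big(q-\tfrac12\mathbb E|\Xi-q|\big)\ge gq/2.\qquad\square$$

### B.5 PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

*Proof of Theorem 3.3.* For the upper bound, apply Proposition 1 with $m=k=\lfloor Q/T\rfloor-1\ge Q/(3T)$. Theorem 3.2 supplies the second term of the lower bound. It remains to prove $\mathcal R(Q)\ge cr\sqrt{T/Q}$. We use a separate instance with $\Pi=\mathrm{Id}$.

**Implementing a rotation.** Consider finite products of symmetric $2\times2$ matrices within distance $\kappa$ of the identity. Taking roots shows that they include all positive definite matrices. They therefore form a group. This group contains the orthogonal polar factor of any product of two positive definite matrices. Deforming a commuting pair into a noncommuting pair produces a nontrivial arc of rotations, so the group contains every rotation.

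Write a quarter turn as a product of $m_0$ such matrices, where $m_0$ is an absolute constant. Lift each factor $G$ to

$$\operatorname{diag}(\mathrm{Id},U)\,(G\otimes\mathrm{Id}_d)\,\operatorname{diag}(\mathrm{Id},U)^\top .$$

The lifted factors are symmetric, and their product sends $(y,0)$ to $(0,Uy)$. Apply the factors again in reverse order, with $U=\mathrm{Id}$, to obtain $(Uy,0)$. Call these $2m_0$ steps a *stage*. A full stage is orthogonal, and any partial stage has norm at most $K_0=(1+\kappa)^{2m_0}$.

**The instance.** Let $j_*=\lfloor\tau/(2m_0)\rfloor=\Theta(T)$ and $d=64\lceil Q/j_*\rceil=\Theta(Q/T)$. For $Q\le cnT$, we have $d\le n$. Use $x=(y,\tilde y)\in\mathbb R^{2d}$, initialization zero, $s_t=t/2$, and

$$F=-\frac s2+\frac M{2N}\sum_tb(s-s_t)\,x^\top H_tx\,\chi(\|x\|),\qquad\ell_i=-\frac s2-\kappa\sum_{t<\tau}b(s-s_t)\langle e_i,y\rangle\chi(\|x\|).$$

All labeled losses equal $F$, and indices of $e_i$ are taken modulo $d$. Choose the matrices $\mathrm{Id}-H_t$ to do the following, in order:

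1. act as the identity for $\tau$ steps;
2. multiply by $K_1=K/(2K_0^2)\ge1$, evenly over $\tau$ steps;
3. perform $j_*$ stages with independent Haar matrices $U_j$;
4. apply $\mathrm{Id}-\kappa P$, where $P$ projects onto half the coordinates of $y$.

All remaining steps act as the identity.

Every $\|H_t\|\le\kappa$, so conditions 1 and 2 hold for small $\kappa$. Consecutive products of $\mathrm{Id}-H_t$ have norm at most $K/2$. The base Jacobians on $x$ differ from these factors by at most $\kappa/N$. Expanding their products bounds them by $(K/2)(1+K\kappa/(2N))^T\le K$, which gives condition 3.

The candidate runs stay in $\|x\|\le r\le1$. Writing $V=U_{j_*}\cdots U_1$ and $r_0=K_1\kappa\tau/M=\Theta(r)$, we get

$$\mathcal I_i^2=r_0^2\big(1-(2\kappa-\kappa^2)\|PVe_i\|^2\big).\tag{7}$$

**An underqueried stage.** As in Sec. 4.3, a query is simulated by four products with a single $U_j$ or its transpose. Some stage $j$ receives at most $Q/j_*$ queries in expectation. With probability at least $1/2$, its observed subspace $X$ has dimension at most $8Q/j_*\le d/8$.

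On this event, condition on the seed, all answers and all other matrices. The vectors $U_{j-1}\cdots U_1e_i$, for $i\le d$, form an orthonormal basis. At least $3d/4$ of them have squared projection onto $X$ at most $1/2$. For each such $i$, (F3) gives $Ve_i=v+\sigma\omega$. Here $v$ is known, $\sigma^2\ge1/2$, and $\omega$ is uniform on the unit sphere of a known subspace $\mathcal S\subseteq\mathbb R^d$ of codimension at most $d/8$.

Choose subspaces of dimension $d/4$ inside $\mathcal S\cap\operatorname{ran}P$ and $\mathcal S\cap\ker P$. Let $\omega_1,\omega_0$ be the components of $\omega$ in them. The law of $\omega$ is invariant under negation and under exchanging these subspaces. Apply the triangle inequality first with negation and then with the exchange. For every real $z$, this gives

$$\mathbb E\big|\|P(v+\sigma\omega)\|^2-z\big|\ge\frac{\sigma^2}2\,\mathbb E\big|\|\omega_1\|^2-\|\omega_0\|^2\big|\ge\frac1{4d}\,\mathbb E\big|\chi^2_{d/4}-\tilde\chi^2_{d/4}\big|\ge\frac c{\sqrt d}.$$

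The middle step represents $\omega$ as a normalized Gaussian. The last uses Hölder's inequality, since the difference of the independent chi-squared variables has second moment $d$ and fourth moment $O(d^2)$.

We may clip estimates to $[0,r_0]$. Then $|\widehat{\mathcal I}_i-\mathcal I_i|\ge|\widehat{\mathcal I}_i^2-\mathcal I_i^2|/(2r_0)$, so (7) gives conditional expected error at least $cr/\sqrt d$. Each residue class modulo $d$ contains at least $n/(2d)$ candidates. Averaging proves $\mathcal R(Q)\ge cr\sqrt{T/Q}$. □

*Proof of Corollary 3.4.* The lower bound is Theorem 3.2. If $M\ge8LT^2$, the rank-one case of Proposition 1 gives the upper bound.

Otherwise, use the estimate zero. A unit gradient step on a convex 1-smooth function is nonexpansive, so $\|\Delta_i^{t+1}\|\le\|\Delta_i^t\|+2/M$. The error is at most $2T/M$, which in this case is at most $16LT^3/M^2$. □
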